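# A Sharp Deletion-Stability Threshold for Subgraph Reasoning and Generalization in Inductive Knowledge Graph Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In inductive knowledge graph completion, a model predicts facts in a graph other than its training graph. Stability is known to help when the two graphs are close. We determine how much stability is enough by itself, and what it costs in expressive power, when stability is measured by the worst-case effect of deleting facts. Consider all predictors with scores in $[0,1]$ that ignore entity names and whose $n$-th most influential fact changes the score by at most $a_n$ in every graph. We prove that $\sum_n a_n<\infty$ is equivalent to each of four properties of this class, required at every accuracy: one extractor of bounded-size subgraphs preserves all scores; every predictor is uniformly close to a finite list of rules; the scores on small graphs determine those on all graphs; and the class is learnable under every distribution. No architecture, locality, or degree bound is assumed, and unseen relations are allowed. For an $\ell_p$ budget on the influences, these properties hold exactly when $p<1$. We also give nearly matching bounds on the sample complexity. Our size bounds for the subgraphs and rule lists are independent of the input graph but very large.

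## 1. Introduction

A knowledge graph (KG) stores facts as triplets, and knowledge graph completion (KGC) predicts the facts that are missing. In inductive KGC, the entities met at inference time are new. The dominant approach is subgraph reasoning: extract a subgraph for the query and score it with a network that ignores entity names (Teru et al., 2020; Zhu et al., 2021; Zhang & Yao, 2022).

Hwang et al. (2025) related the generalization capability of these models to their stability. They split a model into a non-parametric extractor and a Subgraph Message-Passing Neural Network (SMPNN), and defined stability through a Lipschitz constant for the Relational Tree Mover's Distance (RTMD). Their bound contains a transport distance between the training and inference subgraphs, divided by the stability. They listed the relation to expressive power and the case of unseen relations as future work.

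Their analysis raises two basic questions. First, the transport distance can be arbitrarily large, for example when the inference KG has larger hubs. Is there a level of stability that gives guarantees on KGs of every size and degree? Second, the analysis starts after a subgraph has been extracted. Does a stable predictor ever need more than a small subgraph?

We show that one threshold answers both questions. We measure the stability of the entire predictor, including its extractor, by deleting one fact at a time and sorting the resulting changes of the score. A *stability profile* bounds the $n$-th largest change by $a_n$. If $\sum_n a_n$ converges, every inductive predictor with that profile is, to any accuracy, a rule-based model on a subgraph of bounded size. This holds even if the predictor reads the whole KG. If the series diverges, one-layer SMPNNs with that profile already violate all four properties in the abstract.

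Our contributions are the following.

- We classify all stability profiles. Summability is necessary and sufficient for bounded-size extraction, approximation by rule lists, extrapolation from small KGs, and distribution-free learnability (Theorem 4.2).
- For each summable profile and accuracy, we construct one extractor and one list of patterns that work for all stable predictors on all KGs, with or without unseen relations (Theorems 4.3 and 4.5). This is the main technical result.
- We bound the extrapolation error and the sample complexity from above and below by the tail of the series (Theorems 5.1 and 5.2).
- When the training labels are independent and the label probabilities have the same summable profile, we derive a bound between a training KG and an inference KG whose constants involve no degrees or graph sizes (Theorem 5.3).

The negative results concern classes constrained by stability alone. A particular architecture may still generalize for other reasons, such as having few parameters.

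## 2. Related Work

**Stability and Generalization on Graphs.** Chuang & Jegelka (2022) and Hwang et al. (2025) combine a Lipschitz constant with a transport distance between domains. Vasileiou et al. (2025) bound the error of link predictors by covering numbers, which they control under a degree bound. Keriven & Viegas (2026) study learning from one large graph and obtain rates in latent position models. Wittig et al. (2026) prove extrapolation from finite training sets for Lipschitz classes on totally bounded spaces, including mean and max networks under suitable tree metrics. Their conditions are sufficient ones and cover networks that ours do not. We give a necessary and sufficient condition for classes defined without an architecture or a chosen graph metric.

**Logical Expressivity of KGC Models.** Barceló et al. (2020), Huang et al. (2023), and Qiu et al. (2024) describe the logical formulas that given message-passing architectures capture. Tena Cucala et al. (2022; 2023) translate monotone networks into Datalog rules. We derive rules from stability alone, without monotonicity or logical definability.

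**Sensitivity of Boolean Functions.** Gopalan et al. (2016) showed that a Boolean function of sensitivity $s$ is determined by a Hamming ball of radius $2s$. Lemma B.1, and the upper bounds in Theorems 5.1 and 5.2, adapt their argument to real values. The sensitivity theorem (Huang, 2019) yields small certificates when both insertions and deletions are controlled. For deletions alone, that conclusion is false without invariance (Proposition 4.4). Our extractor draws on sunflower arguments (Erdős & Rado, 1960) and on algebraic closure in graphs (Cherlin et al., 1999). Its output is an approximate version of a crux in the sense of Sankaran et al. (2016).

## 3. Inductive KGC by Arbitrary Predictors

### 3.1. Inductive Predictors

Fix countably infinite sets of entities and relations, whose elements we call *symbols*. A fact is a triplet $(u,r,v)$, and a KG $F$ is a finite set of facts. Fix also a finite set $\mathcal R_0$ of known relations, and put $\rho=|\mathcal R_0|+3$. A *renaming* permutes the entities, permutes the relations, and fixes each element of $\mathcal R_0$.

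**Definition 3.1** (Inductive Predictor). An inductive predictor assigns a score $f(F,(h,q,t))\in[0,1]$ to each KG $F$ and query $(h,q,t)$. The score is unchanged when the same renaming is applied to the KG and the query.

In the usual inductive setting, $\mathcal R_0$ contains all relations in use, and other facts are ignored. Taking $\mathcal R_0=\emptyset$ gives the setting with unseen relations (Lee et al., 2023).

There are at most $2\rho$ queries up to renaming. Except in Section 5.3, we therefore fix the query and write $f(F)$. The symbols in $K_0=\mathcal R_0\cup\{h,q,t\}$ are *pinned*, and renamings are required to fix them.

A *pattern* is a KG up to renaming. It *occurs* in $F$ if some renaming maps it to a subset of $F$. There are at most $(\rho+3k)^{3k}$ nonempty patterns with at most $k$ facts, since each can be written as $k$ triplets over the pinned symbols and $3k$ others.

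### 3.2. Rule Lists and Learnability

**Definition 3.2** (Rule List). A rule list is a finite sequence $(P_1,y_1),\dots,(P_N,y_N)$ of patterns and scores with $P_N=\emptyset$. On $F$, it returns the score of the first pattern that occurs in $F$.

This is a decision list (Rivest, 1987) whose tests are conjunctive rule bodies with distinct variables.

**Definition 3.3** (Sample Complexity). A learner receives $m$ pairs $(F_i,f(F_i))$, where the $F_i$ are independent draws from a distribution on KGs, and returns a function $\hat f$. The sample complexity $m(\varepsilon)$ of a class is the least $m$ for which some learner achieves $\mathbb E|\hat f(F)-f(F)|\le\varepsilon$ on a fresh draw $F$, for every distribution and every $f$ in the class.

## 4. Stability of Inductive Predictors

### 4.1. Stability Profiles

**Definition 4.1** (Stability Profile). The *influence* of a fact $e\in F$ is
$$I_f(e,F)=|f(F)-f(F\setminus\{e\})|.$$
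A *profile* is a sequence $a_1\ge a_2\ge\dots\ge0$. A function $f$ is *$a$-stable* if, for every $F$ and $n$, fewer than $n$ facts of $F$ have influence greater than $a_n$. We write $\mathcal H_a$ for the class of $a$-stable inductive predictors.

Familiar constraints give the following profiles. Appendix A contains examples of models.

| Constraint on the influences | Profile | Summable |
|---|---|---|
| Each is at most $\eta>0$ | $a_n=\eta$ | no |
| Their $p$-th powers sum to at most $s>0$ | $a_n=(s/n)^{1/p}$ | iff $p<1$ |
| At most $s$ are nonzero | $a_n=\mathbb 1[n\le s]$ | yes |

**Theorem 4.2** (Stability Threshold). *For every profile $a$ and finite set $\mathcal R_0$, the following are equivalent.*

1. *$\sum_n a_n<\infty$.*
2. *For every $\varepsilon>0$ there are a number $c$ and an extractor $g$, with $g(F)\subseteq F$ and $|g(F)|\le c$, such that $|f(F)-f(g(F))|\le\varepsilon$ for all $F$ and all $f\in\mathcal H_a$.*
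3. *Every $f\in\mathcal H_a$ is a limit of rule lists, uniformly over all KGs.*
4. *For every $\varepsilon>0$ there is a $k$ such that any two predictors in $\mathcal H_a$ that agree on all KGs with at most $k$ facts differ by at most $\varepsilon$ on every KG.*
5. *The sample complexity of $\mathcal H_a$ is finite for every $\varepsilon>0$.*

The proof is completed in Appendix D.4. In the counterexamples for divergent profiles, all nonzero influences in a given KG are equal, so they also satisfy the original constraints in the table. Hence the predictors with an $\ell_p$ budget have properties 2–5 exactly when $p<1$.

No budget in a permutation-invariant norm is enough. By the triangle inequality, such a budget permits $n$ influences of order $1/n$, and the harmonic series diverges.

### 4.2. A Universal Subgraph Extractor

**Theorem 4.3** (Universal Extractor). *Let $a$ be summable and $\varepsilon>0$. There is a constant $B=B(a,\varepsilon)$ such that every KG $F$ has a subset $g(F)$ of at most $\rho^{B}$ facts satisfying*
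$$|f(Y)-f(F)|\le\varepsilon\qquad\text{for all } f\in\mathcal H_a\text{ and all } g(F)\subseteq Y\subseteq F.$$
*For fixed $a,\varepsilon,\mathcal R_0$, the set $g(F)$ can be computed in time polynomial in $|F|$.*

The proof is in Appendix B. The extractor never evaluates a predictor, so it is non-parametric. Any extractor that keeps $g(F)$ inherits the guarantee.

When all relations are known, the framework of Hwang et al. (2025) is therefore complete for $\mathcal H_a$, up to error $\varepsilon$. Give the entities of $g(F)$ distinct one-hot labels that also mark $h$ and $t$, and let each fact send the one-hot code of its labeled triplet. One layer with sum aggregation and a sum global readout then encodes $g(F)$, and the readout returns $f(g(F))$.

The proof builds disjoint layers of symbols. Once any one layer is deleted, every small configuration has many interchangeable copies, so invariance forces its facts to have small influence. A fact outside $g(F)$ could thus remain influential only through all the layers. Stability lets us preserve its influence while deleting one of them entirely. The next result shows that invariance cannot be omitted.

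**Proposition 4.4** (Invariance Is Needed). *For every $c$ there are a finite set $U$ and a function $f:2^U\to\{0,1\}$ with the following properties. Every subset has at most three elements of nonzero influence. Every subset of size at most $c$ is contained in some $Y$ with $f(Y)\ne f(U)$.*

### 4.3. Representation by Rule Lists

**Theorem 4.5** (Universal Rule List). *Let $a$ be summable and $\varepsilon>0$. There is a finite list of patterns $P_1,\dots,P_N=\emptyset$ such that, for every KG $F$, the first pattern $P_i$ occurring in $F$ satisfies*
$$|f(F)-f(P_i)|\le\varepsilon\qquad\text{for all } f\in\mathcal H_a.$$

The proof is in Appendix C. The patterns and their order are shared by all predictors in $\mathcal H_a$. A rule list that is faithful to accuracy $\varepsilon$ on every KG can thus be read from a stable black box by evaluating it on finitely many fixed graphs.

Conversely, only the facts in one occurrence of the first matching pattern can influence a rule list, so every rule list has a summable profile. Summably stable predictors and rule lists therefore have the same uniform closure. This describes exactly the expressive power left by this level of stability.

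## 5. Generalization Capability of Stable Predictors

The quantities in this section are governed by
$$\kappa(\varepsilon)=\min\Big\{k\ge1:\sum_{n>k}a_n\le\varepsilon\Big\}.$$
The proofs are in Appendix D.

### 5.1. Extrapolation to Larger Knowledge Graphs

**Theorem 5.1** (Extrapolation Error). *For any profile $a$, let $\Delta(k,N)$ be the supremum of $|f(F)-f'(F)|$ over KGs with $|F|\le N$ and over $f,f'\in\mathcal H_a$ that agree on all KGs with at most $k$ facts. Then*
$$\min\Big\{1,\sum_{n=k+1}^{N}a_n\Big\}\le\Delta(k,N)\le2\sum_{n=k+1}^{N}a_{\lceil n/2\rceil}.$$

For $a_n=s/n$ and $N\ge2k\ge 2$, the error has order $\min\{1,s\ln(N/k)\}$. This profile supports growth of the KG by a bounded factor, whereas a summable profile supports unlimited growth.

### 5.2. Sample Complexity

**Theorem 5.2** (Sample Complexity). *There are absolute constants $c_1,c_2>0$ with the following property. Let $a$ be summable, $0<\varepsilon\le1/5$, $\kappa_1=\kappa(10\varepsilon)$, and $\kappa_2=\kappa(\varepsilon/12)$. The sample complexity of $\mathcal H_a$ satisfies*
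$$(\rho\kappa_1)^{c_1\kappa_1}\le m(\varepsilon)\le\varepsilon^{-3}(\rho\kappa_2)^{c_2\kappa_2},$$
*where the lower bound requires $\kappa_1\ge c_2$.*

The cost is essentially the number of patterns with $\kappa$ facts. For $a_n=(s/n)^{1/p}$ with $s\ge1$ and fixed $p<1$, the number $\kappa(\varepsilon)$ has order $(s/\varepsilon^p)^{1/(1-p)}$.

### 5.3. Generalization Bound for Inductive KGC

Let $G=(F,\mathcal T)$ consist of a KG and a finite nonempty set of queries with labels $y\in\{-1,+1\}$. For a training graph $G_{\rm tr}$ and an inference graph $G_{\rm inf}$, we assume the following.

**A.1** The labels of the training queries are independent.

**A.2** In both graphs, a query $x$ has label $+1$ with probability $f^*(F,x)$, for the same $f^*\in\mathcal H_a$.

The empirical margin risk $\widehat{\mathcal L}_G(f,\gamma)$ is the fraction of queries with $y\,(f(F,x)-\frac12)\le\gamma$, and $\mathcal L_G(f,\gamma)$ is its expectation. Assign each query to a bin according to its class under renaming and its first occurring pattern in Theorem 4.5, with $\varepsilon=\gamma/6$. Let $\nu_G$ be the resulting distribution on bins.

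**Theorem 5.3** (Generalization Bound). *Let $a$ be summable and $\gamma>0$, and assume A.1 and A.2. With probability at least $1-\delta$, simultaneously for all $f\in\mathcal H_a$ and all inference graphs satisfying A.2,*
$$\mathcal L_{G_{\rm inf}}(f,0)\le\widehat{\mathcal L}_{G_{\rm tr}}(f,\gamma)+\frac\gamma3+\mathrm{TV}(\nu_{G_{\rm tr}},\nu_{G_{\rm inf}})+\sqrt{\frac{2\rho H+\ln(1/\delta)}{2|\mathcal T_{\rm tr}|}},$$
*where $\mathrm{TV}$ is total variation distance, $H=(1+(\rho+3k)^{3k})\ln(1+6/\gamma)$, and $k=2\kappa(\gamma/24)$.*

The shift term compares two histograms on a fixed finite set and needs no labels. For example, all sufficiently large stars of a given relation centered at $t$ fall in one bin, although their RTMD grows with the difference of their degrees. The price is a more demanding notion of stability than that of Hwang et al. (2025).

## 6. Conclusion and Future Works

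A worst-case deletion-stability profile guarantees generalization on KGs of unbounded size exactly when it is summable. The same condition forces every inductive predictor with that profile to reason, up to any given error, by finitely many rules on a subgraph of bounded size.

We did not optimize the exponent in Theorem 4.3 or the list length in Theorem 4.5, and both are far too large for direct use. Their true orders remain open. So does the analogous classification for stability that holds only on average over KGs.

## Impact Statement

This work is theoretical. Its guarantees require stability on all subgraphs of the inputs, which measurements on a benchmark alone do not establish.

## A. Stability Profiles of Existing Models

**Monotone Max Aggregation.** Consider an SMPNN of depth $L$ and width $d$ that runs on the whole KG, with initial labels that only mark $h$ and $t$. Suppose that its messages are nonnegative, its message and update functions are nondecreasing, and it aggregates by coordinatewise maximum, with $\max\emptyset=0$. The readout may be any function of the embeddings of $h$ and $t$ with values in $[0,1]$.

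Deleting facts can only decrease the embeddings. To preserve the layer-$l$ embedding of $v$, it suffices to preserve its previous embedding and, for each coordinate, one maximizing fact and the previous embedding of its sender. This needs $c_l$ facts, where $c_0=0$ and $c_l\le c_{l-1}+d(1+c_{l-1})$. Hence at most $2(d+1)^L$ facts have nonzero influence.

**Noisy-Or.** Let $j$ count the entities $u\notin\{h,t\}$ with $(h,r_1,u),(u,r_2,t)\in F$, where $r_1,r_2\in\mathcal R_0$. For $0<\lambda<1$, the score $1-\lambda^j$ has $2j$ influential facts, each of influence at most $\lambda^{j-1}$. It has the summable profile $a_n=\lambda^{\lceil n/2\rceil-1}$.

**Mean Aggregation.** The fraction of facts entering $t$ that carry a given known relation has profile $a_n=1/n$. It is not a uniform limit of rule lists, because large stars with two relations in different proportions contain the same small patterns.

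**Sum Aggregation.** Let $\deg_F(t)$ count the facts entering $t$. A predictor $\varphi(\deg_F(t))$ is a one-layer SMPNN with sum aggregation, and it is $a$-stable whenever $|\varphi(n)-\varphi(n-1)|\le a_n$ for all $n$. For $a_n=\eta$, its RTMD Lipschitz constant is $O(\eta)$ for a fixed relation set, since RTMD charges a fixed amount for each unmatched neighbor of $t$. The counterexamples in Appendix D.4 can therefore be arbitrarily stable in the sense of Hwang et al. (2025).

**Restricted Families of KGs.** Our positive results evaluate $f$ only on renamed subsets of the KGs under consideration. They remain true when stability is assumed only on a family closed under deletion and renaming, with conclusions on that family. This covers every bounded-hop model, including GraIL, NBFNet, and RED-GNN, on KGs of bounded degree. With unbounded degrees and unconstrained weights, these models need not have a summable profile.

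## B. Proof for the Universal Extractor

Put
$$\tau(k)=2\sum_{n>k}a_{\lceil n/2\rceil}.$$
Then $\tau(2k)=4\sum_{n>k}a_n$, so $\tau(k)\to0$ when $a$ is summable.

### B.1. Shrinking

**Lemma B.1** (Shrinking). *Let $f_1,f_2$ be $a$-stable functions, not necessarily invariant. For $W\subseteq Y$ and $k\ge0$, there is a set $Y'$ with $W\subseteq Y'\subseteq Y$ and $|Y'\setminus W|\le k$ such that*
$$\sum_{i=1}^2|f_i(Y)-f_i(Y')|\le2\sum_{n=k+1}^{|Y\setminus W|}a_{\lceil n/2\rceil}\le\tau(k).$$

*Proof.* Suppose the current set has $n>k$ facts outside $W$. For each function, at most $\lceil n/2\rceil-1$ of them have influence above $a_{\lceil n/2\rceil}$. Since $2(\lceil n/2\rceil-1)<n$, one of these facts has influence at most $a_{\lceil n/2\rceil}$ for both. Delete it and repeat. □

We call this *shrinking $Y$ onto $W$ with budget $k$*. If $e\in W$, the choice $f_1(Z)=f(Z)$ and $f_2(Z)=f(Z\setminus\{e\})$ gives
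$$|I_f(e,Y)-I_f(e,Y')|\le\tau(k).\tag{1}$$
Every shrinking step in Lemmas B.2 and B.4 uses this choice.

### B.2. Symmetry Suppresses Influence

Fix an integer $k\ge1$ and put $M=4(k+1)$. Given a finite set of symbols $K\supseteq K_0$, we use the following terms.

- A symbol is *free* if it is not in $K$.
- A *$K$-piece* is a set of at most $k+1$ facts that has at least one free symbol.
- Two pieces have the same *type* if a renaming that fixes $K$ pointwise maps one onto the other.
- A family of pieces is *separated* if no two members share a free symbol.
- For a fact $e\in Y$ with a free symbol, its *$K$-component* in $Y$ consists of the facts reachable from $e$ by steps between facts that share a free symbol.

There are at most $T(K)=(|K|+3k+3)^{3k+3}$ types.

**Lemma B.2** (Copies Suppress Influence). *Let $f\in\mathcal H_a$, and let $e\in Y$ have a free symbol. Let $\mathcal D$ be a separated family of $K$-pieces contained in $Y$. Suppose that, for every piece contained in the $K$-component of $e$ in $Y$, the family $\mathcal D$ has at least $M$ members of the same type. Then $I_f(e,Y)\le3\tau(k)$.*

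*Proof.* Let $D$ be the union of $\mathcal D$. Shrink $Y$ onto $D\cup\{e\}$ with budget $k$, obtaining $Y_1=D\cup X\cup\{e\}$ with $|X|\le k$.

Discard the members of $\mathcal D$ that share a free symbol with $X\cup\{e\}$. There are at most $3(k+1)$ of them. Let $D'$ be the union of the remaining members. Each fact of $Y_1\setminus D'$ lies in $X\cup\{e\}$ or in a discarded member, so it shares no free symbol with $D'$. Also $e\notin D'$.

Shrink $Y_1$ onto $D'\cup\{e\}$ with budget $k$, obtaining $Y_2$. The $K$-component $P$ of $e$ in $Y_2$ is disjoint from $D'$, so it has at most $k+1$ facts. It is therefore a piece inside the component of $e$ in $Y$, and at least $k+1$ remaining members $Q$ have its type.

For each such $Q$, exchange the free symbols of $P$ and $Q$ along a renaming that fixes $K$ and maps $P$ onto $Q$, and fix all other symbols. No fact of $Y_2$ outside $P\cup Q$ contains an exchanged symbol. The exchange thus maps $Y_2$ onto itself and sends $e$ into $Q$. Different members $Q$ give different images of $e$.

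By invariance, at least $k+2$ facts of $Y_2$ have the same influence as $e$. Hence $I_f(e,Y_2)\le a_{k+2}\le\tau(k)$. Two applications of (1) finish the proof. □

### B.3. Construction of the Extractor

A set of facts *avoids* a set of symbols $\Lambda$ if it uses none of them. Write $F-\Lambda$ for the largest subset of $F$ that avoids $\Lambda$.

**Lemma B.3** (One Layer). *For every $F$ and $K$ there are a set $\Lambda$ of at most $3(k+1)MT(K)^2$ free symbols and a separated family $\mathcal W$ of $K$-pieces in $F-\Lambda$ such that $\mathcal W$ has exactly $M$ members of every type present in $F-\Lambda$.*

*Proof.* Start with $\Lambda=\emptyset$. Choose an inclusion-maximal separated family in $F-\Lambda$ with at most $M$ members of each type. Stop if every type present has $M$ members.

Otherwise, some type that is present has fewer. By maximality, every piece of that type in $F-\Lambda$ shares a free symbol with the family. Add all free symbols of the family to $\Lambda$ and choose a new family. This eliminates that type and adds at most $3(k+1)MT(K)$ symbols. It can happen at most $T(K)$ times. □

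Let $a$ be summable and $\delta>0$. Choose $k\ge1$ with $\tau(k)\le\delta/5$, put $R=3k+1$, and choose $k'$ with $R\,\tau(k')\le\delta/5$. Define
$$b_0=1,\qquad b_i=b_{i-1}+M(k+1)\big((3k+4)(b_{i-1}+k')\big)^{k+1},\qquad J=R(3b_R+1).$$
These numbers depend only on $a$ and $\delta$.

For $j=1,\dots,J$, apply Lemma B.3 to $F$ and $K_{j-1}$, obtaining $\Lambda_j$ and $\mathcal W_j$. Let $W_j$ be the union of $\mathcal W_j$. Let $K_j$ consist of $K_{j-1}$, $\Lambda_j$, and the symbols of $W_j$. Finally, define
$$g(F)=\{\text{facts of }F\text{ whose three symbols lie in }K_J\}.$$
The construction has three properties.

- **(P1)** The layers $\Lambda_j$ are pairwise disjoint.
- **(P2)** The set $W_i$ avoids $\Lambda_j$ whenever $i\le j$.
- **(P3)** All symbols of $W_i$ lie in $K_i$. In particular, $W_i\subseteq g(F)$.

For (P2), the case $i=j$ is part of Lemma B.3. For $i<j$, it follows from (P3) because $\Lambda_j$ is disjoint from $K_{j-1}$.

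**Lemma B.4** (Small Influence Outside the Extracted Subgraph). *If $f\in\mathcal H_a$, $g(F)\subseteq Y\subseteq F$, and $e\in Y\setminus g(F)$, then $I_f(e,Y)\le\delta$.*

*Proof.* The fact $e$ has a symbol outside $K_J$, which is free for every $K_j$. We will select $R$ layers and, for each one, a small family of copies that avoids all the selected layers.

Put $Y_0=Y$, $E_0=\{e\}$, and $j_0=J+1$. For $i=1,\dots,R$, we construct $j_i<j_{i-1}$, $Y_i\subseteq Y_{i-1}$, and $E_i\supseteq E_{i-1}$ such that
$$|E_i|\le b_i,\qquad E_i\cup W_1\cup\dots\cup W_{j_i-1}\subseteq Y_i.\tag{2}$$
These conditions hold for $i=0$. Round $i$ has three steps.

*Step 1: select a layer.* Let $j_i$ be the largest index below $j_{i-1}$ such that $E_{i-1}$ avoids $\Lambda_{j_i}$. By (P1), $E_{i-1}$ meets at most $3b_{i-1}$ layers. Each round therefore lowers the index by at most $3b_R+1$, and the choice of $J$ ensures that $j_i\ge1$ exists.

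*Step 2: make the component of $e$ small.* Shrink $Y_{i-1}$ onto $E_{i-1}\cup W_1\cup\dots\cup W_{j_i}$ with budget $k'$. Call the result $Y_i$, and let $Z_i$ be its set of at most $k'$ additional facts. Let $V_i$ be the $K_{j_i-1}$-component of $e$ in $Y_i$.

With respect to $K_{j_i-1}$, the sets $W_1,\dots,W_{j_i-1}$ have no free symbols, and $\mathcal W_{j_i}$ is separated. Hence $V_i$ lies in the union of $E_{i-1}\cup Z_i$ and the members of $\mathcal W_{j_i}$ that share a free symbol with $E_{i-1}\cup Z_i$. There are at most $3(b_{i-1}+k')$ such members, so
$$|V_i|\le(3k+4)(b_{i-1}+k').$$

*Step 3: reserve copies.* Each $K_{j_i-1}$-piece in $V_i-\Lambda_{j_i}$ lies in $F-\Lambda_{j_i}$, so $\mathcal W_{j_i}$ has $M$ members of its type. Let $\mathcal D_i$ be the family of all these members, and let $E_i$ be the union of $E_{i-1}$ and the members of $\mathcal D_i$. There are at most $|V_i|^{k+1}$ such pieces, so (2) holds.

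After the last round, $E_R$ avoids every selected layer $\Lambda_{j_i}$. Indeed, $E_{i-1}$ avoids it by Step 1. The facts added in a round $l\ge i$ lie in $W_{j_l}$ with $j_l\le j_i$, so they avoid it by (P2).

Now shrink $Y_R$ onto $E_R$ with budget $k$, obtaining $Y^*$. The facts of $Y^*\setminus E_R$ use at most $3k<R$ symbols. By (P1), there is an $i$ such that all of $Y^*$ avoids $\Lambda_{j_i}$.

Since $Y^*\subseteq Y_i$, the $K_{j_i-1}$-component of $e$ in $Y^*$ lies in $V_i-\Lambda_{j_i}$. Moreover, $Y^*$ contains every member of $\mathcal D_i$. Lemma B.2 gives $I_f(e,Y^*)\le3\tau(k)$. Applying (1) to the $R+1$ shrinking steps,
$$I_f(e,Y)\le R\,\tau(k')+\tau(k)+3\tau(k)\le\delta.\qquad\square$$

### B.4. Proof for Theorem 4.3

Choose $k_0\ge1$ with $\tau(k_0)\le\varepsilon/4$, and construct $g(F)$ with $\delta=\varepsilon/(4k_0)$. Let $g(F)\subseteq Y\subseteq F$.

Apply Lemma B.1 with $f_1=f$ and $f_2=0$ to shrink $Y$ onto $g(F)$ with budget $k_0$. Then delete the remaining facts outside $g(F)$ one at a time. By Lemma B.4,
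$$|f(Y)-f(g(F))|\le\tau(k_0)+k_0\delta\le\varepsilon/2.$$
This also holds for $Y=F$, so $|f(Y)-f(F)|\le\varepsilon$.

Each $|K_j|$ is bounded by a polynomial in $|K_{j-1}|$ that depends only on $k$. Since $J$ depends only on $a$ and $\varepsilon$, and $\rho\ge\max\{3,|K_0|\}$, we get $|g(F)|\le|K_J|^3\le\rho^{B(a,\varepsilon)}$. The construction makes boundedly many greedy passes over at most $|F|^{k+1}$ pieces, so it takes polynomial time. □

### B.5. Proof for Proposition 4.4

We may assume $c\ge1$. Erdős (1963) proved that there is a finite tournament $U$ in which any $c$ vertices are all beaten by some other vertex. Let $f(Y)=1$ if $Y$ is empty or has a *winner*, meaning a vertex that beats all others in $Y$. Otherwise let $f(Y)=0$. Then $f(U)=0$, and each set of size at most $c$ extends to a set with a winner.

If $Y$ has a winner, only the winner can have nonzero influence. Suppose $Y$ has no winner and has $p$ influential vertices. For each such vertex $y$, the winner of $Y\setminus\{y\}$ is beaten within $Y$ by $y$ alone. These $p$ winners are therefore distinct, and each loses at most one game to the others. Thus $\binom p2\le p$, which gives $p\le3$. □

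## C. Proof for the Rule-List Representation

We prove Theorem 4.5. Take the extractor $g$ of Theorem 4.3 at accuracy $\varepsilon/2$, and let the integer $c\ge1$ bound its size.

**Lemma C.1** (Small Patterns Determine the Score). *There is an $n$ such that, if the same patterns with at most $n$ facts occur in $F$ and $F'$, then $|f(F)-f(F')|\le\varepsilon$ for all $f\in\mathcal H_a$.*

*Proof.* Put $u=6c$. A *shape* is an ordered pair of sets of at most $c$ triplets over $K_0\cup\{1,\dots,u\}$. Choose an integer $A$ greater than $u^u$ times the number of shapes, and put $n=2Ac$.

We construct sets $C_1,\dots,C_{2A}$ in order. For odd $j$, choose a renamed copy $F_j$ of $F$ that contains $C_1\cup\dots\cup C_{j-1}$, and let $C_j$ be the corresponding copy of $g(F)$. For even $j$, do the same with $F'$. The required copy exists because the earlier union has at most $n$ facts and lies in a copy of the other KG.

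For $i<j$ we have $C_j\subseteq C_i\cup C_j\subseteq F_j$. By Theorem 4.3 and invariance,
$$f(C_i\cup C_j)\text{ is within }\varepsilon/2\text{ of }\begin{cases}f(F)&\text{if }j\text{ is odd},\\ f(F')&\text{if }j\text{ is even}.\end{cases}\tag{3}$$

For each $i\le A$, list the unpinned symbols of $C_{2i-1}\cup C_{2i}$ as $x_{i,1},x_{i,2},\dots$. There are at most $u$ of them. Replacing each $x_{i,\alpha}$ by $\alpha$ turns $(C_{2i-1},C_{2i})$ into a shape.

Color all these symbols independently and uniformly with $1,\dots,u$. Call $i$ *good* if each $x_{i,\alpha}$ has color $\alpha$. This has probability at least $u^{-u}$, so some coloring has more good indices than there are shapes. For that coloring, two good indices $i<l$ have the same shape.

Exchange $x_{i,\alpha}$ with $x_{l,\alpha}$ for every $\alpha$. Different values of $\alpha$ involve different colors, so this defines a permutation. Because the shapes agree, it is a renaming, and it maps $C_{2i}\cup C_{2l-1}$ onto $C_{2l}\cup C_{2i-1}$. These two sets therefore have equal scores. By (3), the first score is within $\varepsilon/2$ of $f(F)$, and the second is within $\varepsilon/2$ of $f(F')$. □

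Call a pattern *small* if it has at most $n$ facts, and let $N_0$ be the number of small patterns. List all patterns with at most $nN_0$ facts in nonincreasing order of the number of small patterns that occur in them. The empty pattern comes last.

Given $F$, take one occurrence of each small pattern that occurs in it. Their union is on the list and has the same small patterns as $F$. The first listed pattern $P_i$ that occurs in $F$ has at least as many small patterns, and all of them occur in $F$. Thus $P_i$ and $F$ have the same small patterns, and Lemma C.1 proves Theorem 4.5. □

## D. Proofs for Generalization and the Stability Threshold

### D.1. Proof for Theorem 5.1

Apply Lemma B.1 to $f$ and $f'$, with $W=\emptyset$ and budget $k$. The two predictors agree on the resulting set, which gives the upper bound.

For the lower bound, take $f=0$ and
$$f'(F)=\min\Big\{1,\sum_{n=k+1}^{\deg_F(t)}a_n\Big\}.$$
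Both lie in $\mathcal H_a$, and they agree when $|F|\le k$. Evaluate them on the *star* with $N$ facts $(u_i,q,t)$, where the $u_i$ are distinct unpinned entities. □

### D.2. Proof for Theorem 5.2

**Lemma D.1** (Covering). *Let $a$ be summable and $k=2\kappa(\varepsilon/4)$. There is a subset of $\mathcal H_a$, of log-cardinality at most $(1+(\rho+3k)^{3k})\ln(1+1/\varepsilon)$, that approximates every member of $\mathcal H_a$ within $2\varepsilon$ on all KGs.*

*Proof.* Group the predictors by their scores on the patterns with at most $k$ facts, rounded down to multiples of $\varepsilon$. By Lemma B.1, two predictors in a group differ everywhere by at most $\varepsilon+\tau(k)\le2\varepsilon$. Choose one predictor from each group. □

**Upper Bound.** Apply Lemma D.1 with $\varepsilon/3$, and let $H_0$ be the resulting bound on the log-cardinality. Return the member of the cover with the least empirical absolute error. That error is at most $2\varepsilon/3$. By Hoeffding's maximal inequality, the expected true error is at most $2\varepsilon/3+\sqrt{H_0/(2m)}$. Thus $m=\lceil9H_0/(2\varepsilon^2)\rceil$ suffices, which gives the stated bound.

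**Lower Bound.** Let $k=136v$ be the largest multiple of $136$ that is smaller than $\kappa_1$. Then $\sum_{n>k}a_n>10\varepsilon$. By choosing $c_2$ large, we may assume that $k\ge\kappa_1/2$ and that $k$ exceeds any required absolute constant.

Fix $r=\max\{1,|\mathcal R_0|\}\ge\rho/4$ pinned relations and $17$ disjoint sets of $v$ unpinned entities. A *design* has a perfect matching directed from the $i$-th set to the $j$-th set for each $i<j$, with one of the $r$ relations on every edge. It has $k$ facts, and all its entities have degree $16$. The number of designs is $(v!)^{136}r^k\ge(vr/3)^k$.

Write $P\prec P'$ if some subset of more than $k/2$ facts of $P$ occurs in a union of entity-disjoint copies of $P'$. For fixed $P'$, we count the designs $P\prec P'$.

- The occurrence extends to an injection of the $17v$ entities into $17v$ copies of $P'$. There are at most $(17v)^{34v}=(17v)^{k/4}$ such injections.
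- By the degree bound, an injection maps at most $k$ triplets to facts. This leaves at most $2^k$ choices for the subset.
- Each of the fewer than $k/2$ remaining edges has at most $vr$ choices of endpoint and relation.

The count is therefore at most $d=(17v)^{k/4}2^k(vr)^{k/2}$. The graph joining distinct designs related by $\prec$ in either direction has average degree at most $2d$. By Turán's theorem, it has an independent set $\mathcal C$ with
$$|\mathcal C|\ge\frac{(vr/3)^k}{2d+1}\ge2(\rho k)^{k/8}$$
once $k$ exceeds an absolute constant.

For $\mathcal S\subseteq\mathcal C$, define
$$f_{\mathcal S}(F)=\min\Big\{5\varepsilon,\ \max_{Q_1,Q_2,\dots}\sum_{i}a_{ik}\,\big(|Q_i|-k/2\big)_+\Big\}.$$
The maximum is over finite, possibly empty, sequences of disjoint subsets of $F$, each of which is a renamed subset of a design in $\mathcal S$.

This predictor is invariant and nondecreasing in $F$. Fix a maximizing sequence. Facts outside it have no influence, and a fact in $Q_i$ has influence at most $a_{ik}$. Influence above $a_n$ is possible only in sets $Q_i$ with $ik<n$, which together contain fewer than $n$ facts. Hence $f_{\mathcal S}\in\mathcal H_a$.

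Since $\frac k2\sum_{i\ge1}a_{ik}\ge\frac12\sum_{n>k}a_n>5\varepsilon$, there is an $N$ with $\frac k2\sum_{i\le N}a_{ik}\ge5\varepsilon$. For $P\in\mathcal C$, let $F_P$ consist of $N$ entity-disjoint copies of $P$. Then $f_{\mathcal S}(F_P)=5\varepsilon$ if $P\in\mathcal S$. If $P\notin\mathcal S$, independence of $\mathcal C$ gives $f_{\mathcal S}(F_P)=0$.

Draw $\mathcal S$ uniformly, and use the uniform distribution on the graphs $F_P$. With at most $|\mathcal C|/2$ examples, the test graph is unseen with probability at least $1/2$. Its score is then equally likely to be $0$ or $5\varepsilon$. Every learner has expected error at least $5\varepsilon/4$, so $m(\varepsilon)>(\rho k)^{k/8}$. Together with $k\ge\kappa_1/2$, this proves the lower bound. □

### D.3. Proof for Theorem 5.3

Put $\varepsilon=\gamma/6$. To a bin with pattern $P$, assign the number
$$\ell(P)=f^*(P)\,\mathbb 1\big[f(P)-\tfrac12\le\varepsilon\big]+\big(1-f^*(P)\big)\,\mathbb 1\big[\tfrac12-f(P)\le\varepsilon\big]\in[0,1].$$
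Theorem 4.5 applies to both $f$ and $f^*$. For any query in this bin, the expected $0$-margin loss is therefore at most $\ell(P)+\varepsilon$, and the expected $2\varepsilon$-margin loss is at least $\ell(P)-\varepsilon$. Averaging over queries gives
$$\mathcal L_{G_{\rm inf}}(f,0)\le\mathcal L_{G_{\rm tr}}(f,2\varepsilon)+2\varepsilon+\mathrm{TV}(\nu_{G_{\rm tr}},\nu_{G_{\rm inf}}).$$

Applying Lemma D.1 to each class of queries gives a $2\varepsilon$-cover of log-cardinality at most $2\rho H$. Let $\xi$ be the square-root term in the theorem. By A.1, Hoeffding's inequality, and a union bound, with probability at least $1-\delta$ every $\tilde f$ in the cover satisfies $\mathcal L_{G_{\rm tr}}(\tilde f,4\varepsilon)\le\widehat{\mathcal L}_{G_{\rm tr}}(\tilde f,4\varepsilon)+\xi$.

On this event, choose $\tilde f$ within $2\varepsilon$ of $f$. Then
$$\mathcal L_{G_{\rm tr}}(f,2\varepsilon)\le\mathcal L_{G_{\rm tr}}(\tilde f,4\varepsilon)\le\widehat{\mathcal L}_{G_{\rm tr}}(\tilde f,4\varepsilon)+\xi\le\widehat{\mathcal L}_{G_{\rm tr}}(f,6\varepsilon)+\xi.$$
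Combining the last two displays proves the bound. □

### D.4. Proof for Theorem 4.2

If $a$ is summable, properties 2, 3, 4, and 5 follow from Theorems 4.3, 4.5, 5.1, and 5.2, respectively.

Suppose $\sum_na_n=\infty$. Choose $0=n_0<n_1<\cdots$ with $\sum_{n_{i-1}<n\le n_i}a_n\ge1$ for every $i$. Given a binary sequence $\beta$, put $\varphi_\beta(0)=0$. For $n_{i-1}<n\le n_i$, obtain $\varphi_\beta(n)$ by moving $\varphi_\beta(n-1)$ toward $\beta_i$ by $a_n$, stopping if $\beta_i$ is reached.

Then $\varphi_\beta(n_i)=\beta_i$, and $f_\beta(F)=\varphi_\beta(\deg_F(t))$ belongs to $\mathcal H_a$. In a KG with $\deg_F(t)=n$, the $n$ facts entering $t$ have a common influence of at most $a_n$, and all other facts have none.

*Properties 2 and 4 fail.* For any $c$, a long initial run of zeros followed by a one gives a predictor that vanishes on all KGs with at most $c$ facts and equals $1$ on a large star. No subgraph with at most $c$ facts preserves that score. The predictor also agrees with the zero predictor on all KGs with at most $c$ facts.

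*Property 3 fails.* A rule list is constant on all sufficiently large stars. For alternating $\beta$, its uniform distance from $f_\beta$ is at least $1/2$.

*Property 5 fails.* The predictors $f_\beta$ realize every binary labeling of the stars of sizes $n_1,\dots,n_{2m}$. Take the uniform distribution on these stars and a uniform labeling. A learner with $m\ge1$ examples meets an unseen star with probability at least $1/2$, so its expected error is at least $1/4$. □
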